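\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{OldTheorem}{Theorem}
\renewcommand{\theOldTheorem}{\Alph{OldTheorem}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\title[Signed sums of multiplicative systems]{Signed sums of multiplicative systems and sumsets in the biased cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60E15, 42C05, 60C05, 60G44}
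\keywords{multiplicative system, Bernstein inequality, Talagrand's convexity problem, spread measure, Bernoulli random variables}

\begin{document}
\begin{abstract}
We characterize the signed sums of boundedly many multiplicative systems with values in $[-p_k,1-p_k]$, $0<p_k\le 1/2$, by a Bernstein inequality and a majorization of the modulus. The constants depend neither on the number of variables nor on the $p_k$. In particular, a two-valued system whose Laplace transform is at most that of the corresponding independent system is a signed sum of an absolute number of copies of the latter. We deduce a version of Talagrand's convexity property for Minkowski sums in the biased cube, which holds outside a weakly small family of supports.
\end{abstract}
\maketitle

\section{Introduction}
Following Alexits \cite{Alex}, we call a system $\phi=(\phi_1,\ldots,\phi_n)$ of bounded random variables multiplicative if
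\[
\E\prod_{k\in T}\phi_k=0\quad\text{for every nonempty }T\subset[n]=\{1,\ldots,n\}.
\]
Bounded martingale differences have this property. It is much weaker than independence, but it suffices for the classical inequalities (see also \cite{JK,Kar2}).

\begin{OldTheorem}[Karagulyan \cite{Kar}]\label{TA}
Let $\phi$ be multiplicative with $A_k\le\phi_k\le B_k$, where $A_k<0<B_k$, and let $\xi_k$ be independent mean zero $\{A_k,B_k\}$-valued random variables. Then for all convex $\Phi:\R\to\R^+$ and $a\in\R^n$,
\begin{equation}\label{a1}
\E\,\Phi(\ip a\phi)\le\E\,\Phi(\ip a\xi).
\end{equation}
\end{OldTheorem}

This gives the inequalities of Khintchin, Hoeffding and Bernstein. Up to constants they pass to signed sums of a bounded number of multiplicative systems, however the summands depend on each other. We study the converse question: must a system that obeys such inequalities be a sum of this kind?

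For Gaussian summands the question is equivalent to Talagrand's convexity problem, as shown by Song \cite{Song}. It was recently answered.

\begin{OldTheorem}[Hua--Song--Tudose \cite{HST}]\label{TB}
A random vector dominated in the convex order by a standard Gaussian vector is a sum of three standard Gaussian vectors.
\end{OldTheorem}

For biased Bernoulli variables, Talagrand \cite{Tal2} posed counterparts of his problem with unions in place of sums. The fractional one was solved by Li \cite{Li} and the integral one in \cite{OAI}. These results cover a set by a few typical sets, with no control of the surplus elements. We obtain identities in which the surplus cancels exactly, uniformly in the bias.

After multiplying each $\phi_k$ by a nonzero constant, we may and do assume that
\[
A_k=-p_k,\qquad B_k=1-p_k,\qquad 0<p_k\le1/2 .
\]
Write $p=(p_k)$ and $p^T=\prod_{k\in T}p_k$. A \emph{$p$-random set} $\Gamma\subset[n]$ contains each $k$ independently with probability $p_k$. Its law is denoted by $\mu_p$, and $\xi=\one_\Gamma-p$. Let $\M$ be the class of multiplicative systems with $-p_k\le\psi_k\le1-p_k$. We write $\phi\in\D_q$ if
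\[
\phi=\sum_{j=1}^q(\psi^j-\chi^j),\qquad \psi^j,\chi^j\in\M .
\]
Here and below the probability space may be enlarged, and no independence between the summands is required. We write $\phi\in\B$ if $\phi$ satisfies the Bernstein inequality
\begin{equation}\label{a2}
\E\exp\ip a\phi\le\exp\Big(\sum_{k=1}^np_ka_k^2\Big),\qquad a\in[-1,1]^n.
\end{equation}
The letter $C$ denotes absolute constants.

\begin{theorem}\label{T1}
Let $K\ge1$ be an integer, and suppose that
\begin{enumerate}
\item[(a)] $\phi/K\in\B$;
\item[(b)] $|\phi_k|\le\sum_{j=1}^K(\psi^j_k+p_k)$ for all $k$, with some $\psi^1,\ldots,\psi^K\in\M$.
\end{enumerate}
Then $\phi\in\D_q$ with $q\le CK$. Conversely, every $\phi\in\D_q$ satisfies {\rm(a)} and {\rm(b)} with $K=2q$.
\end{theorem}

Condition (b) holds trivially when $|\phi_k|\le Kp_k$. Thus for $p_k=1/2$ the theorem identifies the uniformly bounded mean zero sub-Gaussian systems with the sums of boundedly many bounded multiplicative systems. The main point, however, is that $q$ stays bounded as $p_k\to0$. For indicators of random sets, (b) follows from a bound on moments, and the summands can be taken to be $p$-random sets.

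\begin{theorem}\label{T2}
Let $K\ge1$ be an integer. Let $S\subset[n]$ be a random set such that $(\one_S-p)/K\in\B$ and $\PP(T\subset S)\le K^{|T|}p^T$ for all $T\subset[n]$. Then there are $q\le CK$ and $p$-random sets $\Gamma_0,\ldots,\Gamma_q,\Gamma'_1,\ldots,\Gamma'_q$ such that almost surely
\begin{equation}\label{a3}
\one_S=\sum_{j=0}^q\one_{\Gamma_j}-\sum_{j=1}^q\one_{\Gamma'_j}.
\end{equation}
\end{theorem}

This yields a converse of Theorem \ref{TA} for two-valued systems.

\begin{corollary}\label{C1}
Let $A_k<0<B_k$ be arbitrary. Suppose that each $\phi_k$ takes only the values $A_k,B_k$, and that \eqref{a1} holds for $\Phi(x)=e^x$ and all $a$. Then
\[
\phi=\xi^0+\sum_{j=1}^q(\xi^j-\tilde\xi^j),
\]
where $q$ is an absolute constant and every $\xi^j,\tilde\xi^j$ has the law of $\xi$.
\end{corollary}

Without the restriction to two values the corollary fails, and (b) cannot be omitted from Theorem \ref{T1}. The minus signs in the definition of $\D_q$ are needed as well (Propositions \ref{P1} and \ref{P2}).

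We turn to the geometric form of the result. For an integer $L\ge 1$, a family $\mathcal U$ of subsets of $[n]$ is \emph{weakly $Lp$-small} (cf.\ \cite{Tal2}) if there are weights $w_T\ge0$ with $\sum_Tw_TL^{|T|}p^T\le1/2$ and $\sum_{T\subset S}w_T\ge1$ for all $S\in\mathcal U$. By $q\mathcal A$ we denote the $q$-fold Minkowski sum in $\mathbb Z^n$.

\begin{theorem}\label{T3}
For every integer $L\ge1$ there is an integer $q\le CL$ with the following property. Let $\mathcal A\subset\{0,1\}^n$ and $\mu_p(\mathcal A)>1-\frac1{2q}$. Then there are a weakly $Lp$-small family $\mathcal U$ and a closed symmetric convex set $Q\subset\R^n$ such that
\[
\PP\big(L(\one_\Gamma-\one_{\Gamma'})\in Q\big)\ge1/2
\]
for independent $p$-random sets $\Gamma,\Gamma'$, and
\[
\big\{x\in Q\cap\{-1,0,1\}^n:\ \supp x\notin\mathcal U\big\}\subset q\mathcal A-q\mathcal A .
\]
\end{theorem}

The proof of Theorem \ref{TB} rests on log-concavity, which gives nothing uniform in $p$ here. Our proof has three steps. 1) A coupling of maximal entropy turns out to be monotone, and this reduces the problem to systems with $|\phi_k|\le p_k$ (Lemma \ref{L2}). 2) We sample such a system on an independent $p$-random set $S$. The sample need not be sub-Gaussian given $S$, but it is a sum of two systems that are sub-Gaussian under two different conditionings (Lemmas \ref{L5}--\ref{L7}). This is the central step. 3) A bounded sub-Gaussian system is a sum of six bounded multiplicative systems (Lemmas \ref{L3} and \ref{L4}). Here we follow \cite{HST,Song} and add a construction that keeps the summands bounded.

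Section \ref{S2} contains the lemmas and Section \ref{S3} the proofs of the theorems. Section \ref{S4} treats negatively dependent sets, random matchings and the two counterexamples.

\section{Preliminary lemmas}\label{S2}
Membership in $\D_q$ depends only on the law of a system, because the summands can be sampled from their conditional law given the sum. Hence $\D_q\pm\D_{q'}\subset\D_{q+q'}$. The laws in $\D_q$ form a weakly compact set. We also use three simple facts.
\begin{enumerate}
\item[(i)] If $\psi$ is multiplicative and $-Np_k\le\psi_k\le N$ with $N\in\mathbb N$, then $\psi/(2N)\in\M$, so $\psi\in\D_{2N}$.
\item[(ii)] If $\psi$ is multiplicative and $\mathcal G$-measurable, and $Z$ is multiplicative conditionally on $\mathcal G$, then $\psi+Z$ is multiplicative.
\item[(iii)] The class $\B$ is convex and symmetric. It contains $\M$, by \eqref{a1} and the bound $e^x\le1+x+x^2$ for $|x|\le1$. Hence $\D_q\subset2q\B$.
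\end{enumerate}

The first lemma and its Fourier argument are due to Li \cite{Li}. We include a proof because we need unequal $p_k$.

\begin{lemma}\label{L1}
If $K\in\mathbb N$ and $\PP(T\subset S)\le K^{|T|}p^T$ for all $T$, then $S$ is contained in a union of $2K$ $p$-random sets.
\end{lemma}
\begin{proof}
Colouring the elements of $S$ independently and uniformly with $K$ colours, we reduce to $K=1$. Let $f$ be the indicator of a family $\mathcal A$ with $\mu_p(\mathcal A)=\alpha>0$. Let $\hat f(T)$ be its coefficients in the orthonormal basis $\prod_{k\in T}h_k$, where $h_k(x)=(x_k-p_k)/\sqrt{p_k(1-p_k)}$. The expression $1-\frac{1-p_k}{p_k}h_k(x)h_k(y)$ vanishes when $x_k=y_k=0$. So if $S$ is not covered by two members of $\mathcal A$, then
\begin{align*}
0&=\iint f(x)f(y)\prod_{k\in S}\Big(1-\frac{1-p_k}{p_k}h_k(x)h_k(y)\Big)\,d\mu_p(x)\,d\mu_p(y)\\
&\ge\alpha^2-\sum_{\varnothing\ne T\subset S}\frac{\hat f(T)^2}{p^T}.
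\end{align*}
The last sum has expectation at most $\alpha(1-\alpha)$. Thus $S$ is covered with probability at least $1-(1-\alpha)/\alpha$.

Apply this on $[n]\times[N]$ to $N$ independent copies $S^1,\ldots,S^N$ of $S$. Take for $\mathcal A$ the $N$-tuples of sets whose empirical law is within $\delta$ of $\mu_p$. For large $N$ we obtain sets $s^l\subset x^l\cup y^l$, $l\le N$, such that the empirical laws of $(s^l)$, $(x^l)$, $(y^l)$ are within $\delta$ of the laws of $S$, $\Gamma$, $\Gamma$. A limit point of the joint empirical laws as $\delta\to0$ is the required coupling.
\end{proof}

\begin{lemma}\label{L2}
If $0\le\theta_k\le\psi_k+p_k$ with $\psi\in\M$, then $\theta=G+X$, where $G\in\D_8$ and $0\le X_k\le p_k$.
\end{lemma}
\begin{proof}
Let $u_k$ be independent uniform variables on $[0,1]$, independent of $(\theta,\psi)$. Put $S=\{k:u_k\le\theta_k\}$ and $\Gamma_0=\{k:u_k\le\psi_k+p_k\}$. Then $S\subset\Gamma_0$. Since $\PP(T\subset\Gamma_0)=p^T$ for all $T$, the set $\Gamma_0$ is $p$-random. By (i) and (ii),
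\[
\one_S-\theta=(\psi+\one_S-\theta)-\psi\in\D_5 .
\]
It remains to write $\one_S=G'+X$ with $G'\in\D_3$ and $0\le X_k\le p_k$. This property survives weak limits. We may therefore replace $S$, with a small probability, by a uniformly chosen subset of $\Gamma_0$. Then $(S,\Gamma_0)$ takes every value $(s,x)$ with $s\subset x$ with positive probability.

Among all laws $\pi$ on the pairs $s\subset x$ with these two marginals, choose the one of maximal entropy. It is strictly positive, because a strictly positive competitor exists and $-y\log y$ has infinite slope at $0$. By Lagrange multipliers, $\pi(s,x)=b(s)v(x)\mu_p(x)$ with $b,v>0$. The second marginal condition reads
\[
v(x)=\Big(\sum_{s\subset x}b(s)\Big)^{-1},
\]
so $v$ is decreasing under inclusion.

Let $(S,\Gamma)$ have the law $\pi$, and put $W=\Gamma\setminus S$. Given $S$ and $\Gamma\setminus\{k\}=x$, the probability that $k\in W$ is $0$ if $k\in S$. Otherwise it equals
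\[
\frac{p_kv(x\cup\{k\})}{p_kv(x\cup\{k\})+(1-p_k)v(x)}\le p_k .
\]
Hence $d_k=\PP(k\in W\mid S,\,W\cap[k-1])$ lies in $[0,p_k]$. The system $\one_W-d$ is a martingale difference sequence, so it belongs to $\D_2$ by (i). Finally,
\[
\one_S=(\one_\Gamma-p)-(\one_W-d)+(p-d).\qedhere
\]
\end{proof}

The next proof starts as in Song \cite{Song}. To keep the summands bounded we let them move tangentially to the level sets of a convex function, a device familiar from stochastic control (see \cite{LR}).

\begin{lemma}\label{L3}
Let $Y$ take values in $[-1,1]^n$ and have a log-concave density with respect to the standard Gaussian measure. Then $Y-\E Y$ is a sum of five multiplicative systems bounded by $38$.
\end{lemma}
\begin{proof}
By Caffarelli's contraction theorem \cite{Caf}, a measure with such a density is a $1$-Lipschitz image of the Gaussian measure. So we may take $Y=\Psi(B_1)$, with $\Psi$ $1$-Lipschitz and $B$ a Brownian motion in $\R^n$. Let $M_s=\E[Y\mid B_s]-\E Y$. By It\^o's formula $dM_s=H_s\,dB_s$, where $H_s$ is the Jacobian matrix of a Gaussian average of $\Psi$. Thus
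\[
|M_{s,k}|\le2,\qquad d\langle M\rangle_s=\Sigma_s\,ds,\qquad 0\le\Sigma_s\le \mathrm{Id}.
\]

Let $\varphi$ be the even $C^2$ function with $\varphi(0)=0$ and $\varphi''(x)=\min\{1,(|x|-26)_+\}$. Then $\varphi(x)\ge|x|-28$. Put $F(z)=\sum_{b=1}^5\varphi(z^b)$ for $z\in\R^5$. Suppose that
\begin{equation}\label{b1}
F(z)\le10,\qquad|z^1+\dots+z^5|\le2 .
\end{equation}
Then $|z^b|\le38$ for all $b$. Order the entries of $z$, breaking ties by index. This gives two lower indices, a median index $a$ and two upper indices. Since $3\cdot26-2\cdot38=2$, we have $|z^a|\le26$. Hence $\varphi'$ vanishes at $z^a$, is nonpositive at the lower entries and is nonnegative at the upper ones.

There are $15$ ways to choose two disjoint pairs in $\{1,\ldots,5\}$. We order each choice once and for all as $\pi=(P,P')$. Say that $z$ \emph{fits} $\pi$ if each of $P,P'$ consists of a lower and an upper index. In that case there are probability vectors $v,v'$, supported on $P,P'$ respectively and orthogonal to $\nabla F(z)$. Set $\beta^\pi=e_a-v$ and $\tilde\beta^\pi=e_a-v'$. Then
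\begin{enumerate}
\item[1)] $e_a$, $\beta^\pi$ and $\tilde\beta^\pi$ are orthogonal to $\nabla F(z)$;
\item[2)] the entries of $\beta^\pi$ sum to zero, and so do those of $\tilde\beta^\pi$;
\item[3)] if two points fit $\pi$, the entrywise product of the vector $\beta^\pi$ of one and the vector $\tilde\beta^\pi$ of the other is $e_a$.
\end{enumerate}
A point fits exactly two of the three pairings of its non-median indices. So two points with the same median index fit one or two common pairings, and points with different median indices fit none.

We now build martingales $Z_k$ in $\R^5$, $k\in[n]$, starting at $0$. Divide $[0,1]$ into $m$ equal intervals. On each interval, compute the median index $a(k)$, the fitted pairings and the vectors $\beta_k^\pi,\tilde\beta_k^\pi$ from the value of $Z_k$ at the left endpoint. Let $N_{kl}$ be the number of pairings fitted by both $k$ and $l$. Put $\Sigma^\pi_{kl}=\Sigma_{kl}/N_{kl}$ if both fit $\pi$, and $\Sigma^\pi_{kl}=0$ otherwise. The indices fitting $\pi$ fall into two groups according to their other pairing. Thus $\Sigma^\pi$ is a compression of $\Sigma$ minus half of a block diagonal compression, and $\|\Sigma^\pi\|\le1$.

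Take Brownian motions $W^\pi,\bar W^\pi$ in $\R^n$, independent of each other and of $B$, and define
\begin{align*}
d\tilde W^\pi&=-\tfrac12\Sigma^\pi dW^\pi+\big(\mathrm{Id}-\tfrac14(\Sigma^\pi)^2\big)^{1/2}d\bar W^\pi,\\
dZ_k&=e_{a(k)}\,dM_k+\sum_{\pi\text{ fitted by }k}\big(\beta_k^\pi\,dW^\pi_k+\tilde\beta_k^\pi\,d\tilde W^\pi_k\big).
\end{align*}
Stop all processes at the first time $\tau$ at which $\max_kF(Z_k)=10$. By 2), $\sum_bZ_k^b=M_k$. So \eqref{b1} holds up to time $\tau$, and the construction is well defined.

Each $\tilde W^\pi$ is a Brownian motion whose covariation with $W^\pi$ is $-\frac12\Sigma^\pi ds$. Therefore 3) gives, for $k\ne l$,
\[
\frac{d\langle Z_k^b,Z_l^b\rangle}{ds}=\one_{\{a(k)=a(l)=b\}}\Big(\Sigma_{kl}-\sum_\pi\Sigma^\pi_{kl}\Big)=0 .
\]
Hence every product $\prod_{k\in T}Z^b_k$ is a bounded martingale. At time $\tau\wedge1$ the five systems $(Z_k^b)_{k\le n}$ are multiplicative and bounded by $38$, and their sum is $M_{\tau\wedge1}$.

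It remains to prove that $\PP(\tau\le 1)\to0$ as $m\to\infty$, since a weak limit then gives the lemma. The trace of the quadratic variation of $Z_k$ grows at rate at most $1+2\cdot8=17$. By It\^o's formula and 1),
\[
F(Z_{k,\tau\wedge1})\le\frac{17}2+\int_0^{\tau\wedge1}\ip{\nabla F(Z_{k,s})-\nabla F(Z_{k,\lfloor ms\rfloor/m})}{dZ_{k,s}} .
\]
Since $\nabla F$ is $1$-Lipschitz, the integral has second moment at most $17^2/m$. Thus $\PP(\tau\le 1)\le17^2n/m$.
\end{proof}

Call a system $V$ \emph{standard} if $|V_k|\le1$ and $\E\exp\ip aV\le\exp(|a|^2/2)$ for all $a\in\R^n$, where $|a|$ is the Euclidean norm. Let $\varepsilon$ be a Rademacher vector and $g$ a standard Gaussian vector. By the theorem of Bednorz and Lata{\l}a \cite{BL}, every finite $T\subset\R^n$ is contained in a sum $T_1+T_2$ with
\[
\sup_{t\in T_1}\|t\|_1+\E\sup_{t\in T_2}\ip tg\le C\,\E\max_{t\in T}\ip t\varepsilon .
\]
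By Talagrand's comparison theorem \cite{Tal1}, $\E\sup_{T_2}\ip tV\le C\,\E\sup_{T_2}\ip tg$ for standard $V$. Hence there is an absolute constant $L_0$ such that
\begin{equation}\label{b2}
\E\max_{t\in T}\ip tV\le L_0\,\E\max_{t\in T}\ip t\varepsilon\qquad\text{for every standard }V.
\end{equation}
In the next proof, the tensorization comes from \cite{Liu,vH} and the coupling from \cite[Proposition 3.3]{HST}.

\begin{lemma}\label{L4}
A finitely valued standard system $V$ is a sum of six multiplicative systems bounded by an absolute constant.
\end{lemma}
\begin{proof}
Let $\Phi=\max_i(c_i+\ip{t_i}\cdot)$ be a finite maximum, let $i(V)$ be an index attaining $\Phi(V)$, and put $c=\E c_{i(V)}$. The concatenation of $N$ independent copies of $V$ is standard. Apply \eqref{b2} to it and to the set of all $(t_{i_1},\ldots,t_{i_N})$ with $\sum_lc_{i_l}\ge N(c-\delta)$. By the law of large numbers, the left side is at least $N(\E\Phi(V)-c-o(1))$. The right side is at most $N(\E\Phi(L_0\varepsilon)-c+\delta)$. Thus $\E\Phi(V)\le\E\Phi(L_0\varepsilon)$.

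Let $U$ be a standard Gaussian vector conditioned on $[-1,1]^n$. Its coordinates are independent and symmetric, and $\E|U_k|>1/3$. So for $X=V/(6L_0)$, Jensen's inequality gives
\begin{equation}\label{b3}
\E\Phi(2X)\le\E\Phi(\varepsilon/3)\le\E\Phi(U).
\end{equation}
Let $x$ range over the values of $X$, with probabilities $\pi_x>0$. For a family $\ell=(\ell_x)$ of affine functions put
\[
J(\ell)=\E\log\sum_x\pi_xe^{\ell_x(U)}-\sum_x\pi_x\ell_x(x).
\]
Since $\E X=\E U=0$, adding the same affine function to every $\ell_x$ does not change $J$. So we may restrict $J$ to the subspace $\sum\pi_x\ell_x\equiv0$. There $\Phi=\max_x\ell_x$ is nonnegative, and $\E\Phi(U)>0$ unless $\ell=0$. By \eqref{b3},
\[
\sum_x\pi_x\ell_x(x)=\frac12\sum_x\pi_x\ell_x(2x)\le\frac12\E\Phi(U).
\]
Hence $J\ge\frac12\E\Phi(U)+\log\min_x\pi_x$. By homogeneity this tends to infinity with $\ell$, so $J$ attains its minimum.

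At the minimum, the log-concave functions $f_x=e^{\ell_x}/\sum_y\pi_ye^{\ell_y}$ satisfy $\E f_x(U)=1$ and $\E Uf_x(U)=x$. Also $\sum\pi_xf_x=1$. We can therefore couple $X$ and $U$ so that, given $X=x$, the vector $U$ has density $f_x$ with respect to its own law. By Lemma \ref{L3}, $U-X$ is a sum of five systems that are bounded by $38$ and multiplicative given $X$. Since $U$ is multiplicative, the identity $X=U-(U-X)$ finishes the proof.
\end{proof}

We write $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. Besides the chain rule and the data processing inequality, we need the following consequence of Jensen's inequality, and its conditional version:
\begin{equation}\label{b4}
\text{if }\E e^{f(X,w)}\le1\text{ for each fixed }w,\text{ then }\E f(X,W)\le I(X;W).
\end{equation}
For $x,y\in\R^n$, $T\subset[n]$ and $r>0$ put
\[
d_r(x,y;T)=\sum_{k\in T}\min\{1,|x_k-y_k|^2/r^2\},\qquad d_r(x,y)=d_r(x,y;[n]).
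\]
The square root of $d_r$ satisfies the triangle inequality. Let $r_j=2^{-j}$.

Bounds of the next kind, in terms of rate and distortion, appear in Liu \cite{Liu}. The argument with a Gaussian channel follows the idea of Zadik \cite{Zad}.

\begin{lemma}\label{L5}
Let $\omega$ be a finitely valued random element and $t=t(\omega)\in\R^n$. Let $h$ be the maximum of $\E\ip tV$ over the standard systems $V=V(\omega)$. Then there are random elements $\omega_j$, $j\ge1$, each with the law of $\omega$, such that
\[
\sum_{j\ge1}r_j\big[I(\omega;\omega_j)+\E d_{r_j}(t(\omega),t(\omega_j))\big]\le36\,h .
\]
\end{lemma}
\begin{proof}
The standard systems form the intersection of two compact convex sets, one defined by $|V_k|\le1$ and the other by the exponential bound. The second contains $0$, which is an interior point of the first. So the support function of the intersection is the infimal convolution of the two support functions. This gives $t=v+u$ with $\E\|v\|_1+h_2=h$, where $h_2$ is the maximum of $\E\ip uV$ under the exponential bound alone.

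For any coupling of $\omega$ with $g$, the vector $\E[g\mid\omega]$ satisfies that bound. So Kantorovich duality gives
\begin{equation}\label{b5}
\inf_c\Big\{\E\max_\eta\big(\ip g{u(\eta)}-c(\eta)\big)+\E c(\omega)\Big\}\le h_2 .
\end{equation}
Here $\eta$ ranges over the values of $\omega$, and $c$ over the real functions of $\eta$.

Now take $g$ independent of $\omega$. Put $Y_\gamma=\gamma u(\omega)+g$ and $e(\gamma)=\E|u-\E[u\mid Y_\gamma]|^2$. The function
\[
F(\gamma)=\max_\eta\Big\{\ip g{u(\eta)-u(\omega)}-c(\eta)+c(\omega)-\frac\gamma2|u(\eta)-u(\omega)|^2\Big\}
\]
is nonnegative and piecewise linear. Its derivative is $-\frac12|u(\hat\eta)-u(\omega)|^2$, where $\hat\eta$ maximizes $\ip{Y_\gamma}{u(\eta)}-c(\eta)-\frac\gamma2|u(\eta)|^2$ and can be chosen as a function of $Y_\gamma$. Hence $\int_0^\infty e(\gamma)\,d\gamma\le2\E F(0)$. By \eqref{b5}, this integral is at most $2h_2$.

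The function $e$ is nonincreasing, and the identity of Guo, Shamai and Verd\'u \cite{GSV} states that
\[
i(\gamma):=I(\omega;Y_\gamma)=\int_0^\gamma se(s)\,ds .
\]
Therefore $\gamma^2e(\gamma)\le2i(\gamma)$ and $\sum_jr_j\,i(1/r_j)\le2\int_0^\infty e(s)\,ds\le4h_2$.

Let $\omega_j$ be a conditionally independent copy of $\omega$ given $Y_\gamma$, where $\gamma=1/r_j$. Then $I(\omega;\omega_j)\le i(\gamma)$ and
\[
\E d_{r_j}(t(\omega),t(\omega_j))\le4\gamma^2e(\gamma)+2\E d_{r_j}(v(\omega),v(\omega_j)).
\]
Since $\sum_jr_j\min\{1,x^2/r_j^2\}\le4|x|$, the sum in the lemma is at most $36h_2+16\E\|v\|_1$.
\end{proof}

The next two lemmas have a common setting. Let $\sigma$ be a finitely valued random vector in $[-1,1]^n$, and let $S$ be an independent $p$-random set. Put each element of $S$ into $S_1$ independently with probability $1/3$, and set
\[
\omega=(\sigma,S,S_1).
\]
Finally, split $S\setminus S_1$ into $S_2$ and $S_3$ using fair coins, one for each $k\in[n]$. The three parts of $S$ then play symmetric roles, but $\omega$ does not depend on the coins.

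\begin{lemma}\label{L6}
Let $t=t(\omega)\in\R^n$ and $r>0$. Let $w$ and $\omega^*$ have the law of $\omega$, where $w$ has the same component $S_1$ as $\omega$, and $\omega^*$ has the same components $(\sigma,S)$ as $\omega$. Assume that $w$ and $\omega^*$ are independent given $\omega$, and that the coins are independent of $(\omega,w,\omega^*)$. Put
\[
\kappa=I(\omega;w\mid S_1)+\E d_r(t,t(w);S_1)+I(\omega;\omega^*\mid\sigma,S)+\E d_r(t,t(\omega^*);S).
\]
Then there is a function $\hat t$ of $(S_1,S_2,w)$, with values in $\R^n$, such that
\[
\E d_r(t,\hat t;S_3)\le100\kappa .
\]
\end{lemma}
The proof is in the spirit of direct product testing \cite{IKW}: two copies that agree on $S_1$ must also agree on $S_2$.
\begin{proof}
Let $(\tilde\omega,\tilde\omega^*)$ be a conditionally independent copy of $(\omega,\omega^*)$ given $(S_1,S_2,w)$. Write $t^*,\tilde t,\tilde t^*$ for the values of $t$ at $\omega^*,\tilde\omega,\tilde\omega^*$. The triangle inequality along the chain $t^*,t,t(w),\tilde t,\tilde t^*$ gives
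\begin{equation}\label{b6}
\E d_r(t^*,\tilde t^*;S_1)\le8\kappa .
\end{equation}

Put $R=S_1\cup S_2$. Given $R$, the set $S_1$ is a uniform subset of $R$, independent of $(\sigma,S)$. Hence
\[
I(S_1;\omega^*\mid R)=I(S_1;\omega^*\mid R,\sigma,S)\le I(S_1,S_2;\omega^*\mid\sigma,S)=I(\omega;\omega^*\mid\sigma,S).
\]
The same bound holds for $I(S_1;\tilde\omega^*\mid R)$. Moreover,
\begin{align*}
I(\omega^*;\tilde\omega^*\mid S_1,S_2)&\le I(\omega^*;w\mid S_1,S_2)\\
&\le I(\omega,\omega^*,S_2;w\mid S_1)=I(\omega;w\mid S_1).
\end{align*}
Applying the inequality $I(Z;X,Y)\le I(Z;X)+I(Z;Y)+I(X;Y\mid Z)$ conditionally on $R$, we get
\begin{equation}\label{b7}
I(S_1;\omega^*,\tilde\omega^*\mid R)\le2\kappa .
\end{equation}

For $0\le c\le1$ we have $e^{c/3}+e^{-c}\le2$. So for fixed $x,y\in\R^n$,
\[
\E\Big[\exp\Big(\frac13d_r(x,y;S_2)-d_r(x,y;S_1)\Big)\Bigm|R\Big]\le1 .
\]
By \eqref{b4}, \eqref{b6} and \eqref{b7}, $\E d_r(t^*,\tilde t^*;S_2)\le30\kappa$. The chain $t,t^*,\tilde t^*,\tilde t$ then gives
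\[
\E d_r(t,\tilde t;S_2)\le96\kappa .
\]

Fix $k$. On the event $k\in S_2$, choose $\hat t_k$ to minimize the conditional expectation of $\min\{1,|t_k-\hat t_k|^2/r^2\}$ given $(S_1,S_2,w)$. This defines $\hat t_k$ as a function of $(S_1,S_2\setminus\{k\},w)$. We use the same function off that event, with the value $0$ where it is undefined. Since $\tilde t$ is conditionally independent of $t$,
\[
\E d_r(t,\hat t;S_2)\le\E d_r(t,\tilde t;S_2).
\]
The $k$-th coin is independent of $(\omega,w,S_2\setminus\{k\})$, which determines $t_k$ and $\hat t_k$. Therefore $\E d_r(t,\hat t;S_3)=\E d_r(t,\hat t;S_2)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{L7}
Suppose that
\begin{equation}\label{b8}
\E\exp\Big(\sum_kp_ka_k\sigma_k\Big)\le\exp\Big(\sum_kp_ka_k^2\Big),\qquad a\in\R^n .
\end{equation}
Then the coordinatewise product $\sigma\one_S$ equals $C(V'+V'')$, where $V'$ and $V''$ are functions of $\omega$ such that
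\begin{enumerate}
\item[1)] $V'$ vanishes off $S_1$ and is standard conditionally on $S_1$;
\item[2)] $V''$ vanishes off $S$ and is standard conditionally on $(\sigma,S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each of 1), 2) defines a compact convex set in the finite-dimensional space of $\R^n$-valued functions of $\omega$. For $t=t(\omega)$, let $h'$ and $h''$ be the maxima of $\E\ip tV$ over these two sets. By separation, it is enough to prove that for every $t$,
\[
\E\sum_{k\in S}t_k\sigma_k\le C(h'+h'').
\]
Given $(\sigma,S)$, the system $\sigma(\one_{S_1}-\frac12\one_{S\setminus S_1})$ has independent mean zero coordinates bounded by $1$, so it satisfies 2). Since $t$ does not depend on the coins, we obtain
\[
\E\sum_{k\in S}t_k\sigma_k\le h''+\frac32\E\sum_{k\in S\setminus S_1}t_k\sigma_k=h''+3\E\sum_{k\in S_3}t_k\sigma_k .
\]
We shall show that if $|t_k|\le1/4$ for all $k$, then
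\begin{equation}\label{b9}
\E\sum_{k\in S_3}t_k\sigma_k\le C(h'+h'')+C\,\E|t|^2 .
\end{equation}
Applying this to $\delta t$, dividing by $\delta$ and letting $\delta\to0$ will finish the proof.

\emph{Approximations of $t$.} Apply Lemma \ref{L5} to $t\one_{S_1}$ conditionally on $S_1$, and to $t\one_S$ conditionally on $(\sigma,S)$. This gives random elements $w_j$ and $\omega_j^*$, $j\ge1$. We take them mutually independent given $\omega$, and take the coins independent of all of them. If $\kappa_j$ is the quantity of Lemma \ref{L6} for $r_j,w_j,\omega_j^*$, then
\begin{equation}\label{b10}
\sum_{j\ge1}r_j\kappa_j\le36(h'+h'').
\end{equation}
Lemma \ref{L6} provides functions $\hat t^j$ of $(S_1,S_2,w_j)$. Put $\hat t^0=0$ and $D_j=\E d_{r_j}(t,\hat t^j;S_3)$. Then
\begin{equation}\label{b11}
D_0\le\E|t|^2,\qquad D_j\le100\kappa_j\quad(j\ge1).
\end{equation}

For $j\ge1$ let $\Delta^j_k$ be the point of $[-r_j,r_j]$ nearest to $\hat t^j_k-\hat t^{j-1}_k$. Fix $k$, and let $l$ be the first index with $|t_k-\hat t_k^l|>r_l/4$. Note that $l\ge1$. For $1\le j<l$ we have $\Delta^j_k=\hat t^j_k-\hat t^{j-1}_k$, and hence
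\[
\Big|t_k-\sum_{j\ge1}\Delta_k^j\Big|\le\frac{r_{l-1}}4+\sum_{j\ge l}r_j\le3r_l\le48\,r_l\min\{1,|t_k-\hat t_k^l|^2/r_l^2\}.
\]
If there is no such $l$, the left side is zero. Consequently,
\begin{equation}\label{b12}
\E\sum_{k\in S_3}t_k\sigma_k\le48\sum_{j\ge1}r_jD_j+\sum_{j\ge1}\E\sum_{k\in S_3}\Delta^j_k\sigma_k .
\end{equation}

\emph{The increments.} Given $(S_1,S_2)$, the vector $\sigma$ keeps its law and is independent of $S_3$. The events $k\in S_3$ are then independent, with probabilities
\[
\lambda_k\le\frac{p_k/3}{1-2p_k/3}\le p_k .
\]
Fix $a$ with $|a_k|\le1/8$, and put $x_k=a_k\sigma_k-4a_k^2$. Then $|x_k|\le\frac32|a_k|$, so $e^{x_k}-1\le x_k+x_k^2\le a_k\sigma_k-a_k^2$. Average first over $S_3$, and then use \eqref{b8} with the coefficients $\lambda_ka_k/p_k$. This gives
\begin{equation}\label{b13}
\E\Big[\exp\sum_{k\in S_3}x_k\Bigm|S_1,S_2\Big]\le\exp\sum_k\Big(\frac{\lambda_k^2}{p_k}-\lambda_k\Big)a_k^2\le1 .
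\end{equation}
The vector $\Delta^j$ is a function of $(S_1,S_2,w_1,\ldots,w_j)$. Since the $w_i$ are independent given $\omega$,
\[
I(\sigma,S_3;w_1,\ldots,w_j\mid S_1,S_2)\le I(\omega;w_1,\ldots,w_j\mid S_1)\le\sum_{i=1}^j\kappa_i .
\]
Thus \eqref{b4} and \eqref{b13}, with $a=\Delta^j/(8r_j)$, yield
\begin{align*}
\E\sum_{k\in S_3}\Delta^j_k\sigma_k&\le8r_j\sum_{i=1}^j\kappa_i+\frac{r_j}2\,\E d_{r_j}(\hat t^j,\hat t^{j-1};S_3)\\
&\le8r_j\sum_{i=1}^j\kappa_i+r_j(D_j+4D_{j-1}).
\end{align*}
Sum over $j$, noting that $\sum_{j\ge i}r_j=2r_i$. Together with \eqref{b10}--\eqref{b12}, this proves \eqref{b9}.
\end{proof}

The last lemma is a simultaneous version of the passage to two-valued systems in \cite{Kar}.

\begin{lemma}\label{L8}
Let $\psi^1,\ldots,\psi^N\in\M$, and let $s_1,\ldots,s_N$ be fixed signs. If $X=\sum_js_j(\psi^j+p)$ has integer coordinates, then $X=\sum_js_j\one_{\Gamma_j}$ for some $p$-random sets $\Gamma_j$.
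\end{lemma}
\begin{proof}
For each $k$, the point $(\psi^j_k+p_k)_{j\le N}$ lies in the polytope $\{y\in[0,1]^N:\sum_js_jy_j=X_k\}$. A vertex of this polytope has at most one coordinate outside $\{0,1\}$, and so it has none, because $X_k$ is an integer. Given all the $\psi^j$, choose independently for each $k$ a random vertex whose mean is that point. Let its coordinates be the values $\one_{\Gamma_j}(k)$. Then $\PP(T\subset\Gamma_j)=\E\prod_{k\in T}(\psi_k^j+p_k)=p^T$ for all $T$, so $\Gamma_j$ is $p$-random.
\end{proof}

\section{Proof of Theorems}\label{S3}
\begin{proof}[Proof of Theorem \ref{T1}]
The converse assertion follows from (iii) and the identity $\psi^j-\chi^j=(\psi^j+p)-(\chi^j+p)$, in which both brackets are nonnegative.

For the direct assertion we first prove that, with an absolute $q_0$,
\begin{equation}\label{c1}
\text{if }X\in\B\text{ and }|X_k|\le p_k\text{ for all }k,\text{ then }X\in\D_{q_0}.
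\end{equation}
Both assumptions pass to conditional expectations, and $\D_{q_0}$ is weakly closed. So we may assume that $X$ is finitely valued. Put $\sigma_k=X_k/p_k$. If $|a_k|>1$, then $a_kX_k\le p_ka_k^2$. Hence \eqref{a2} for $X$ extends to all $a\in\R^n$, which is \eqref{b8}. In the notation of Lemma \ref{L7},
\[
X=C(V'+V'')-\sigma^+(\one_S-p)+\sigma^-(\one_S-p),
\]
where $\sigma^\pm$ are the positive and negative parts of $\sigma$. The systems $\sigma^\pm(\one_S-p)$ belong to $\M$, since their coordinates are independent and have mean zero given $\sigma$.

Apply Lemma \ref{L4} to $V''$ conditionally on $(\sigma,S)$, on the coordinates in $S$. Splitting each summand into equal parts, we write $CV''$ as a sum of an absolute number of systems $Z$ with the following properties: $Z$ vanishes off $S$, is bounded by $1$, and is multiplicative given $(\sigma,S)$. By (ii), the system $\one_S-p+Z$ is multiplicative, and its coordinates lie in $[-p_k,2]$. So by (i),
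\[
Z=(\one_S-p+Z)-(\one_S-p)\in\D_6 .
\]
The same argument applies to $V'$, conditionally on $S_1$ and with $\one_{S_1}-p/3$ in place of $\one_S-p$. This proves \eqref{c1}.

Now let $\phi$ satisfy (a) and (b). By (b), each of $\phi^+$ and $\phi^-$ is a sum of $K$ systems $\theta^j$ with $0\le\theta^j_k\le\psi^j_k+p_k$. Lemma \ref{L2} gives
\[
\phi=G+X,\qquad G\in\D_{16K},\qquad|X_k|\le Kp_k .
\]
By (a) and (iii), $X/(33K)=(\phi-G)/(33K)$ belongs to $\B$. By \eqref{c1} it belongs to $\D_{q_0}$. Hence $\phi\in\D_q$ with $q=(16+33q_0)K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By Lemma \ref{L1}, $|\one_S-p|$ is at most $p$ plus the sum of the indicators of $2K$ $p$-random sets. Thus $\one_S-p$ satisfies (a) and (b) with $2K+1$ in place of $K$. Theorem \ref{T1} gives
\[
\one_S=\sum_{j=0}^q(\psi^j+p)-\sum_{j=1}^q(\chi^j+p),
\]
where $\psi^0=0$ and $q\le CK$. It remains to apply Lemma \ref{L8}.
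\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
After normalization, $\phi=\one_S-p$ for a random set $S$, and $\E\exp\ip a{\one_S}\le\prod_k(1-p_k+p_ke^{a_k})$. Since $\xi\in\B$, we have $\phi\in\B$. Taking $a=s\one_T$ and letting $s\to\infty$, we get $\PP(T\subset S)\le p^T$. So Theorem \ref{T2} applies with $K=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $q$ be given by Theorem \ref{T1} for $K=8L$. Put $\zeta=L(\one_\Gamma-\one_{\Gamma'})$ and $\mathcal E=\{-1,0,1\}^n\setminus(q\mathcal A-q\mathcal A)$. We may assume that $\mathcal E\ne\varnothing$. We claim that no $\mathcal E$-valued random vector $X$ satisfies all the inequalities
\begin{align}
\PP(T\subset\supp X)&\le4L^{|T|}p^T,&&T\ne\varnothing,\label{c2}\\
\E(\cosh\ip aX-1)&\le4\,\E(\cosh\ip a\zeta-1),&&0<\|a\|_\infty\le1/L.\label{c3}
\end{align}
Suppose that $X$ does. Since $\mathcal E=-\mathcal E$, we may take $X$ symmetric. With $v=\sum p_ka_k^2$, \eqref{c3} gives
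\[
\E e^{\ip aX}\le1+4(e^{2L^2v}-1)\le e^{8L^2v}.
\]
So (a) holds with $K=8L$. By \eqref{c2} and Lemma \ref{L1}, so does (b). Theorem \ref{T1} and Lemma \ref{L8} give $X=\sum_{j=1}^q(\one_{\Gamma_j}-\one_{\Gamma'_j})$ with $p$-random sets $\Gamma_j,\Gamma_j'$. With positive probability all $2q$ indicators belong to $\mathcal A$. This contradicts $X\in\mathcal E$ and proves the claim.

By compactness, finitely many of the inequalities \eqref{c2}, \eqref{c3} are already incompatible. Their right sides are positive. The minimax theorem then gives weights $w_T\ge0$ and a function $F(x)=\sum_ic_i(\cosh\ip{a^i}x-1)$, $c_i\ge0$, such that
\begin{gather*}
4\sum_Tw_TL^{|T|}p^T+4\,\E F(\zeta)=1,\\
\sum_{T\subset\supp x}w_T+F(x)>1\qquad\text{for all }x\in\mathcal E .
\end{gather*}
Put $Q=\{F\le1/2\}$ and $\mathcal U=\{S:\sum_{T\subset S}2w_T\ge1\}$. The weights $2w_T$ show that $\mathcal U$ is weakly $Lp$-small. Markov's inequality gives $\PP(\zeta\notin Q)\le1/2$. Finally, a point of $Q$ whose support is not in $\mathcal U$ cannot lie in $\mathcal E$.
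\end{proof}

\section{Dependent random sets}\label{S4}
We first check the assumptions of Theorem \ref{T2} in two classical cases. As before, $p_k\le1/2$.

\begin{corollary}
Suppose that $\PP(T\subset S)\le p^T$ and $\PP(T\cap S=\varnothing)\le\prod_{k\in T}(1-p_k)$ for all $T$. Then \eqref{a3} holds with an absolute $q$.
\end{corollary}
\begin{proof}
Let $\phi=\one_S-p$. If all $a_k\ge0$, then $\exp\ip a\phi$ is a combination of the indicators of the events $T\subset S$ with nonnegative coefficients. Hence $\E\exp\ip a\phi\le\E\exp\ip a\xi$. If all $a_k\le0$, the same holds by using the events $T\cap S=\varnothing$. For general $a$, the Cauchy--Schwarz inequality gives $\phi/2\in\B$. Apply Theorem \ref{T2} with $K=2$.
\end{proof}

By Hadamard's inequality, this covers every determinantal set with a Hermitian kernel whose diagonal is $p$.

\begin{corollary}
Let $N\ge2$. A uniformly random $N\times N$ permutation matrix is a signed sum of an absolute number of random matrices, each of which has independent $\{0,1\}$-valued entries with mean $1/N$.
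\end{corollary}
\begin{proof}
Let $S\subset[N]^2$ be the graph of a uniform permutation $\pi$, and let all $p_k=1/N$. A set $T$ that is not a partial matching is never contained in $S$. For a partial matching,
\[
\PP(T\subset S)=(N-|T|)!/N!\le(e/N)^{|T|}.
\]
The inequality of Carlen, Lieb and Loss \cite{CLL} states that for nonnegative $f_i$,
\[
\E\prod_{i=1}^Nf_i(\pi(i))\le\prod_{i=1}^N\Big(\frac1N\sum_{j=1}^Nf_i(j)^2\Big)^{1/2}.
\]
Taking $f_i(j)=e^{a_{ij}/2}$, we get
\[
\E\exp\Big(\frac12\ip a{\one_S-p}\Big)\le\exp\Big(\frac1{2N}\sum_{i,j}(e^{a_{ij}}-1-a_{ij})\Big).
\]
So $(\one_S-p)/2\in\B$, and Theorem \ref{T2} applies with $K=3$.
\end{proof}

We finish with the two examples announced in the introduction.

\begin{proposition}\label{P1}
Let $n\ge2$ and $p_k=n^{-2}$. There is a system $\phi$ with values in $[-p_k,1-p_k]$ that satisfies \eqref{a1} for all convex $\Phi$, but satisfies {\rm(b)} only if $K\ge(n/16)^{1/5}$.
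\end{proposition}
\begin{proof}
Let $\phi$ be the conditional expectation of $\xi$ given $|\Gamma|$, so that $\phi_k=|\Gamma|/n-n^{-2}$. Jensen's inequality gives \eqref{a1}. Suppose that (b) holds, and put $Y^j=\psi^j+p$. We may assume that $n\ge2K$.

With probability at least $1/(2n)$ the set $\Gamma$ is nonempty, and then $\phi_k\ge1/(2n)$ for all $k$. On this event, some $j$ has $Y^j_k\ge1/(2Kn)$ for at least $n/K$ indices $k$. Hence $\sum_j\sum_{k\ne l}Y_k^jY_l^j\ge1/(8K^4)$ there. By multiplicativity, this sum has expectation at most $K/n^2$. Therefore $K^5\ge n/16$.
\end{proof}

\begin{proposition}\label{P2}
Let $n\ge2$ and $p_k=1/n$. There is a system $\phi$ that satisfies {\rm(a)} and {\rm(b)} with $K=1$, but equals $\psi^1+\dots+\psi^q$ with $\psi^j\in\M$ only if $q\ge n^{1/4}$.
\end{proposition}
\begin{proof}
Let $\phi_k=\varepsilon_0/n$ for all $k$, where $\varepsilon_0$ is a single random sign. Condition (b) is clear, and (a) follows from $\cosh x\le e^{x^2/2}$ and the Cauchy--Schwarz inequality. If $\phi=\sum_j\psi^j$, the lower bounds $\psi_k^j\ge-1/n$ force $|\psi^j_k|\le q/n$. Each $\psi^j$ is an orthogonal system, so
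\[
1=\Big\|\sum_k\phi_k\Big\|_2\le\sum_{j=1}^q\Big\|\sum_k\psi_k^j\Big\|_2\le\frac{q^2}{\sqrt n}.\qedhere
\]
\end{proof}

\end{document}
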